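# The Infinite-Width Limit of Geodesic Connectivity: Least Action and Euler Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized geodesic distance (NGD) between two global minima of a neural network is the length of the shortest zero-loss path joining them, divided by their Euclidean distance. Lin, Li and Wu used it to measure non-convexity and argued that it falls to $1$ as the width grows.

We determine its limit in the feature-learning scaling. For ReLU networks of any depth and any finite data set, the geodesic distance converges to the value of an explicit variational problem. With two layers this problem is convex, and its dual is a mechanics problem for one neuron in a common pressure field. For smooth teacher-student networks with growing sample size, it becomes Brenier's least-action principle for the incompressible Euler equations. In that setting, independent minima with bounded weights have limiting NGD at least $\pi/(2\sqrt2)$, and only a Gaussian teacher attains this value. We also bound the geodesic distance, uniformly in depth and data, at width linear in the sample size.

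## 1 Introduction

The minima of an over-parameterized network are usually not isolated. Solutions from different training runs can be joined by paths of nearly constant loss [FB17, DVSH18, GIP+18]. A connected set can still be arbitrarily contorted, so to learn its shape one has to measure the connecting paths.

Lin, Li and Wu [LLW24] took this step with the NGD, which equals $1$ on a convex set. They bounded it for a two-layer ReLU student of an orthogonal teacher, measured values near $1$ on trained classifiers, and asked how it depends on over-parameterization. They suggested that it tends to $1$, so that wide landscapes are nearly convex. Their proofs and experiments exhibit particular paths and therefore give only upper bounds.

We compute the limit itself. All paths below have exactly zero loss. Our contributions are the following.

- **The limit at every depth.** For ReLU networks on arbitrary data, the geodesic distance converges whenever the two minima converge as infinite-width networks (Theorem 5). The limit is expressed through two-time feature kernels. No non-degeneracy condition is needed, although the set of minima is in general singular.
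- **Hidden convexity.** For two layers, the limit is a convex least-action problem with no duality gap (Theorem 8). The dual gives lower bounds at every finite width, and they are asymptotically exact. It shows that five data points can make the limiting NGD of independent minimum-norm solutions arbitrarily large.
- **The fluid limit.** For smooth teacher-student networks, the limit with many samples is the least action of an ideal fluid (Theorem 12). This has two consequences.
  - *Euler flows:* when two minima differ by a smooth short-time Euler flow, the neurons on a shortest path follow the fluid particles (Corollary 13).
  - *Gaussian rigidity:* the NGD of independent minima with bounded weights is asymptotically at least $\pi/(2\sqrt2)\approx1.11$, whichever algorithm found them (Theorem 14).
- **A uniform bound.** With $n$ samples and width at least $16n$, any two minima of a ReLU network are joined by seven segments of total length at most $30$ times the larger norm (Theorem 7).

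### 1.1 Related works

**Mode connectivity.** Connectivity has been proved under width conditions [FB17, Ngu19] and under stability to removing neurons [KWL+19, SM20, NBM21]. Barrier estimates appear in [Bat26], and linear connectivity modulo permutations in [FGGD24]. From this literature we borrow the device of freeing some neurons and building a second network on them. Normalized path lengths were first estimated numerically in [FB17], and geodesic distances within output fibers enter the regularizer of [WVZ+26]. The closest work is [LLW24]. We know of no earlier result that identifies the limit of these distances.

**Mean-field networks.** Our infinite-width networks follow [MMN18, CB18, NP23]. Formula (1) below is a version for paths of the kernel description of weight decay in [JGHG22]. That duality gaps vanish for large separable problems is a classical principle [AE76]. The difficulty here is that the constraint must hold exactly at a continuum of times.

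**Ideal fluids.** Arnold [Arn66] interpreted Euler flows as geodesics, and Brenier [Bre89] relaxed the shortest-path problem to probability measures on trajectories. Shnirelman [Shn94] approximated these generalized flows by classical ones and proved Hölder comparisons between geodesic and ambient distances. Lemmas 18 and 19 play the corresponding roles for networks. Mérigot and Mirebeau [MM16] discretize Brenier's problem with finitely many particles and a transport penalty. In our setting, incompressibility comes from fitting the data.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\sigma(z)=\max(z,0)$, and $\|\cdot\|$ for Euclidean, Frobenius and Hilbert–Schmidt norms. The quadratic Wasserstein distance is $\mathcal W_2$. Paths are defined on $[0,1]$. The space $H^1$ consists of paths with square-integrable derivative, and $H^1_0$ of those that vanish at both ends.

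Fix inputs $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, labels $Y\in\mathbb R^{p\times n}$ and a depth $L\ge2$. For $\theta=(W_1,\dots,W_L)$, put
$$F(\theta)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1X)\big),\qquad \|\theta\|^2=\sum_l\|W_l\|^2 .$$
The minima manifold $\mathcal M_m$ is the set of networks of hidden width $m$ with $F(\theta)=Y$.

**Definition 1 (Geodesic distance [LLW24]).** For $\theta,\theta'\in\mathcal M_m$, let $D_m(\theta,\theta')$ be the infimum of the lengths of paths in $\mathcal M_m$ between them. Their NGD is $G=D_m(\theta,\theta')/\|\theta-\theta'\|$.

By constant-speed parameterization, $D_m^2$ is also the infimum of the action $\int_0^1\|\dot\gamma\|^2dt$.

An algorithm that treats neurons symmetrically returns them in random order. We therefore model independent runs by a *random relabeling*, which permutes each hidden layer of $\theta'$ uniformly and independently. We use the following fact.

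**(R)** If two lists of $m$ points have empirical laws converging weakly to $\mu$ and $\mu'$, then the empirical law of a uniformly random matching converges almost surely to $\mu\otimes\mu'$.

Indeed, the number of pairs in a product set is hypergeometric, so Hoeffding's inequality and the Borel–Cantelli lemma apply.

## 3 Deep ReLU networks

**Definition 2 (Infinite-width networks).** For $1\le l<L$, let $\Omega_l$ be a $\sigma$-finite measure space such that $\mathcal H_l=L^2(\Omega_l)$ is separable and infinite-dimensional. Let $\Omega_0=[d]$ and $\Omega_L=[p]$ carry counting measure. The space $\Theta_\infty$ consists of tuples of Hilbert–Schmidt operators $W_l:\mathcal H_{l-1}\to\mathcal H_l$. Define $F$, $\mathcal M_\infty$ and $D_\infty$ as before.

Disjoint cells $A_1,\dots,A_m\subset\Omega_l$ of finite positive measure define an isometry $J_l:e_i\mapsto \mathbf 1_{A_i}/\sqrt{|A_i|}$ that commutes with $\sigma$. Taking $J_0$ and $J_L$ to be identities, we obtain an *embedding* $J\theta=(J_lW_lJ_{l-1}^*)_l$. It preserves both distances and $F$.

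**Definition 3 (Convergent pairs).** Pairs $\theta_m,\theta_m'\in\mathcal M_m$ converge to $(\theta,\theta')$ if there are embeddings $J_m$ with $J_m\theta_m\to\theta$, $J_m\theta'_m\to\theta'$, and $J_{m,l}J_{m,l}^*\to I$ strongly in every layer.

Equal subintervals of $[0,1]$ give the mean-field scaling. Atoms of $\Omega_l$ represent dominant neurons, such as those observed in [LLW24]. In two important cases convergence is automatic along subsequences.

**Proposition 4.** Every bounded sequence of pairs of minima whose weight matrices have bounded rank has a convergent subsequence. This covers all bounded two-layer minima, and all minimum-norm minima at any depth.

### 3.1 The infinite-width limit

Let $\bar W_l(t)=(1-t)W_l+tW_l'$. Given pre-activation paths $z_l\in H^1([0,1];\mathcal H_l^n)$ for $1\le l<L$, put $h_0\equiv X$, $h_l=\sigma(z_l)$ and $z_L\equiv Y$. Define kernels on $[0,1]\times[n]$ by
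$$K_l\big((s,j),(t,k)\big)=(\min(s,t)-st)\,\langle h_{l-1,j}(s),h_{l-1,k}(t)\rangle .$$
Let $\|\cdot\|_{K_l}$ be the norm of the associated reproducing kernel Hilbert space, taken to be $+\infty$ outside that space.

**Theorem 5.** If $(\theta_m,\theta'_m)$ converges to $(\theta,\theta')$, then $D_m(\theta_m,\theta_m')\to D_\infty(\theta,\theta')<\infty$. Moreover,
$$D_\infty(\theta,\theta')^2=\|\theta-\theta'\|^2+\inf_{z_1,\dots,z_{L-1}}\ \sum_{l=1}^L\int_{\Omega_l}\big\|(z_l-\bar W_lh_{l-1})(\omega)\big\|_{K_l}^2\,d\omega. \tag{1}$$

See Appendix A.3 for the proof. The second term of (1) is the exact price of non-convexity. Each neuron pays for the gap between its pre-activation and the one that straight-line weights would give it.

**Corollary 6 (Independent minima).** Suppose the convergence holds with $\Omega_l=[0,1]$ and equal subintervals. After a random relabeling of $\theta_m'$, the geodesic distance converges almost surely to a deterministic limit. This limit is given by (1) on $\Omega_l=[0,1]^2$, with $\theta$ depending on the first coordinates and $\theta'$ on the second.

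Proposition 4 and Corollary 6 are proved in Appendix A.4.

### 3.2 Short piecewise linear paths

The rate of convergence in Theorem 5 may depend on the data. The next bound does not.

**Theorem 7.** Let $m\ge16n$, and let $\theta,\theta'\in\mathcal M_m$ have norm at most $R$. Let $R_*$ be the least norm in $\mathcal M_m$. Then $\theta$ and $\theta'$ are joined in $\mathcal M_m$ by a $7$-piece linear path of length at most
$$\|\theta-\theta'\|+3R_*+\frac{5R}{\sqrt L}+85R\sqrt{\frac nm}\ \le\ 30R .$$

Appendix A.5 contains the proof. In particular, $G\le30$ whenever $\langle\theta,\theta'\rangle\le0$.

The order of the width is optimal. If $X=Y=I_n$ and $m=n\ge2$, the last hidden feature matrix is invertible throughout $\mathcal M_m$. Swapping two neurons changes the sign of its determinant, so $\mathcal M_m$ is disconnected.

## 4 Two-layer ReLU networks

Let $L=2$. Write $w_i=(a_i,b_i)\in\mathbb R^{p+d}$ for the outgoing and incoming weights of neuron $i$, multiplied by $\sqrt m$. Then
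$$F(\theta)=\frac1m\sum_i\phi(w_i),\qquad \phi(a,b)=a\,\sigma(b^\top X),\qquad\|\theta\|^2=\frac1m\sum_i\|w_i\|^2 .$$
The *joint neuron law* of a pair is $\nu_m=\frac1m\sum_i\delta_{(w_i,w_i')}$.

### 4.1 The least-action formula

For a law $\nu$ on pairs, define
$$\mathcal A(\nu)=\inf\Big\{\mathbb E\int_0^1\|\dot w\|^2dt\ :\ (w(0),w(1))\sim\nu,\ \ \mathbb E\,\phi(w(t))=Y\ \text{for all }t\Big\}, \tag{2}$$
where $w$ ranges over random paths. This is a linear program in the law of $w$. For $\lambda\in L^2([0,1];\mathbb R^{p\times n})$, define the one-neuron cost
$$c_\lambda(u,u')=\inf_{w(0)=u,\ w(1)=u'}\int_0^1\Big(\|\dot w\|^2-\langle\lambda(t),\phi(w(t))\rangle\Big)dt .$$

**Theorem 8.** If $\theta_m,\theta_m'\in\mathcal M_m$ and $\nu_m\to\nu$ in $\mathcal W_2$, then
$$\lim_{m\to\infty}D_m(\theta_m,\theta'_m)^2=\mathcal A(\nu)=\sup_\lambda\Big\{\int_0^1\langle\lambda(t),Y\rangle\,dt+\int c_\lambda\,d\nu\Big\}. \tag{3}$$
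At every finite width, the expression in braces with $\nu_m$ in place of $\nu$ is a lower bound for $D_m^2$.

We prove this in Appendix B.1. In the dual problem the neurons do not interact. Each moves in the potential $\langle\lambda(t),\phi(\cdot)\rangle$, which plays the role of a pressure. Thus the shortest-path problem becomes convex at large width, even when the NGD stays far from $1$.

### 4.2 Minimum-norm minima

Minimum-norm minima are those selected by vanishing weight decay. The connecting paths may still use all of $\mathcal M_m$.

**Proposition 9.**

(a) At any depth and width, two minimum-norm minima at angle $\beta>0$ satisfy $G\ge\beta/(2\sin(\beta/2))$. If $L=2$ and they use disjoint sets of neurons, then $G=\pi/(2\sqrt2)$.

(b) For each $\alpha\in(0,1]$ there are five labeled points in $\mathbb R^2$, and a minimum-norm two-layer network of each even width, with the following property. The NGD between this network and its random relabeling converges almost surely to a limit that is at least $(12\alpha)^{-1/2}$.

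The proof of (b), in Appendix B.2, uses an explicit pressure.

**Remark 10.** Section 3.3 of [LLW24] states that $G\le1+O(1/(r\sqrt m))$ when each student neuron vanishes with probability $r$ and otherwise aligns with one of $M$ orthogonal teacher neurons. The magnitudes are left unspecified. For equal magnitudes within each type, $M\ge2$ and fixed $r\in(0,1)$, the bound fails.

Asymptotically, a fraction $q=(1-r)^2(1-1/M)$ of the neurons must change axis. Each of them passes through $0$ and travels at least $\sqrt2$ times its displacement. A further fraction $2r(1-r)$ vanishes at exactly one end. By Minkowski's inequality, the squared length of a path is at least the sum of its neurons' squared lengths. Hence $\liminf G^2\ge1+q/(q+r(1-r))>1$.

## 5 Smooth teacher-student networks

We now let the sample size grow. As in [LLW24], the output weights are frozen:
$$f(x;\theta)=\frac1m\sum_{i=1}^m\psi(w_i\cdot x),\qquad \|\theta\|^2=\frac1m\sum_i\|w_i\|^2 .$$

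**Assumption 11.** The activation $\psi$ is real-analytic, and $\psi,\psi',\psi''$ are bounded. Neither its even part nor its odd part is constant. The inputs $x_1,x_2,\dots$ are dense in $\mathbb R^d$. The labels are $y_k=\int\psi(w\cdot x_k)\,d\mu(w)$ for a teacher law $\mu$ with total variance $0<\operatorname{Var}\mu<\infty$.

For example, one may take $\psi(z)=\tanh(z-1)$ and i.i.d. Gaussian inputs. Let $\mathcal M_{n,m}$, $D_{n,m}$ and $\mathcal A_n$ be the minima manifold, its geodesic distance and the value (2) for the first $n$ samples, with $\phi(w)=(\psi(w\cdot x_k))_{k\le n}$.

### 5.1 The fluid limit

For a coupling $\nu$ of $\mu$ with itself, Brenier's action [Bre89] is
$$\mathcal B(\nu)=\inf\Big\{\mathbb E\int_0^1\|\dot w\|^2dt\ :\ (w(0),w(1))\sim\nu,\ \ w(t)\sim\mu\ \text{for all }t\Big\}.$$

**Theorem 12.** Suppose Assumption 11 holds.

(a) Let $n_j\to\infty$, and let pairs in $\mathcal M_{n_j,m_j}$ have joint neuron laws converging weakly to $\nu$. Then $\liminf_jD_{n_j,m_j}^2\ge\mathcal B(\nu)$.

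(b) Suppose $\mu$ has a density and $\mathcal B(\nu)<\infty$. For each $n$ there are pairs in $\mathcal M_{n,m}$ whose joint neuron laws converge to $\nu$ in $\mathcal W_2$ as $m\to\infty$. For any such pairs,
$$\lim_{m\to\infty}D_{n,m}^2=\mathcal A_n(\nu),\qquad\text{and}\qquad\mathcal A_n(\nu)\uparrow\mathcal B(\nu)\ \text{ as }n\to\infty .$$

The shortest paths themselves can also be identified.

**Corollary 13.** Let $\mu$ be uniform on a bounded convex domain. Let $(v,P)$ be smooth up to the boundary and solve
$$\partial_tv+(v\cdot\nabla)v=-\nabla P,\qquad\nabla\cdot v=0$$
for $t\in[0,1]$, with $v$ tangent to the boundary and $\nabla^2P\preceq\kappa I$ for some $\kappa<\pi^2$. Let $g_t$ be the flow of $v$, let $\xi\sim\mu$, and let $\nu$ be the law of $(\xi,g_1(\xi))$.

Take pairs as in Theorem 12(b), and let $m$ grow fast enough with $n$. Along constant-speed shortest paths, the empirical law of the neuron trajectories converges weakly to the law of $t\mapsto g_t(\xi)$.

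### 5.2 The geodesic connectivity of independent minima

Define $G(\mu)=\big(\mathcal B(\mu\otimes\mu)/(2\operatorname{Var}\mu)\big)^{1/2}$.

**Theorem 14.** Suppose Assumption 11 holds, and let $n(m)\to\infty$ at any rate. Take any $\theta_m,\theta'_m\in\mathcal M_{n(m),m}$ with $\frac1m\sum_i(\|w_i\|^3+\|w_i'\|^3)$ bounded. After a random relabeling, almost surely,
$$\liminf_{m\to\infty}G(\theta_m,\theta_m')\ \ge\ G(\mu)\ \ge\ \frac{\pi}{2\sqrt2}.$$
The second inequality is an equality if and only if $\mu$ is Gaussian, possibly degenerate.

The results of this section are proved in Appendix C. If $\mu$ has a density and $G(\mu)<\infty$, Theorem 12(b) with $\nu=\mu\otimes\mu$ gives minima with $\lim_n\lim_mG=G(\mu)$.

The value $G(\mu)$ is finite when $\mu$ is a Lipschitz image of a Gaussian, since one can push the Gaussian path forward. It is infinite when the support of $\mu$ is disconnected, since admissible paths stay in the support.

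## 6 Conclusion

In the feature-learning scaling, the geodesic distance between minima converges to a least action. The NGD need not approach $1$, and for smooth students with bounded weights and many samples, independent minima stay at least $\pi/(2\sqrt2)$ apart in this ratio. For two layers, what becomes convex is the problem of finding the shortest path.

Our limits are qualitative, and they take the width to infinity first, except for the lower bounds in Theorems 12(a) and 14. The identification with Euler flows uses frozen output weights. Rates of convergence, and the exact limit when $n$ and $m$ are proportional, remain open.

## Appendix A. Proofs in Section 3

In A.1 and A.2 the hidden layers may have different widths, all at least $m$. We write $H_l$ for the feature matrix of layer $l$, with one row per neuron and one column per sample.

### A.1 Freeing neurons

The first lemma is a variant of greedy column removal [dHM07, AB13].

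**Lemma 15.** Let $A$ be a matrix, and attach to its columns costs $c_i\ge0$ with sum $c$. Let $\Pi$ be the orthogonal projector onto a subspace $N$ of its domain, with $\dim N\ge q>0$. There is an index $i$ with $\Pi_{ii}>0$ such that $\Delta=-Ae_i(\Pi e_i)^\top/\Pi_{ii}$ satisfies
$$(A+\Delta)e_i=0,\qquad\|\Delta\|^2+c_i\le(\|A\|^2+c)/q .$$

*Proof.* Since $\sum_i\Pi_{ii}\ge q$, some $i$ with $\Pi_{ii}>0$ satisfies $(\|Ae_i\|^2+c_i)/\Pi_{ii}\le(\|A\|^2+c)/q$. Now use $\|\Delta\|^2=\|Ae_i\|^2/\Pi_{ii}$ and $\Pi_{ii}\le1$. ∎

**Lemma 16.** Let $r\ge n$ and $m\ge8r$. Let $\theta,\theta'$ be minima of norm at most $R$, and put $\varepsilon=6R\sqrt{r/m}$. One can choose $r$ *spare* neurons in each hidden layer, the same for both networks, so that the following hold for $\theta$ and likewise for $\theta'$.

1. A segment of minima joins $\theta$ to a network $\tilde\theta$ whose spare neurons have zero outgoing weights.
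2. Let $\theta^\circ$ be $\tilde\theta$ with the incoming weights of the spare neurons also set to zero. Then $\|\tilde\theta-\theta\|\le\varepsilon$ and $\|\theta^\circ-\theta\|\le\varepsilon$.

*Proof.* Fix a hidden layer $l$. Let $A_0$ be $W_{l+1}$ stacked on $W'_{l+1}$. Let $c_i$ be the sum of the squared norms of row $i$ of $W_l$ and of $W_l'$.

Apply Lemma 15 repeatedly, setting $A_{j+1}=A_j+\Delta_j$ for $0\le j<r$. At step $j$ use
$$N_j=\{v:\ v^\top H_l=v^\top H_l'=0,\ \ v_i=0\text{ for all indices chosen earlier}\}.$$
Its dimension is at least $m-2n-r\ge m/2$. The chosen indices are distinct, and columns that have been set to zero stay zero. The rows of $\Delta_j$ lie in $N_j$ and are orthogonal to $N_{j+1}$, so the $\Delta_j$ are mutually orthogonal.

Put $S_l^2=\|A_0\|^2+c$ and $E_l^2=\|A_r-A_0\|^2+\sum_{i\text{ chosen}}c_i$. Then $\|A_j\|\le\|A_0\|+E_l$. Summing the bounds of Lemma 15 gives
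$$E_l^2\le\frac{2r}m\,(S_l+E_l)^2 .$$
Since $2r/m\le1/4$, we obtain $E_l^2\le8rS_l^2/m$. Also $\sum_lS_l^2\le4R^2$, so $\sum_lE_l^2\le\varepsilon^2$.

Define $\tilde\theta$ and $\tilde\theta'$ by making these changes in all layers at once. Each change annihilates the features it acts on. By induction on the layer, all features and outputs are constant along both segments. Both squared distances in item 2 are at most $\sum_lE_l^2$. ∎

Starting from $\tilde\theta$, the incoming weights of the spare neurons can be changed arbitrarily without changing the output. Indeed, these neurons feed neither the output nor any non-spare neuron.

### A.2 A Hölder estimate

**Lemma 17.** The map $F$ is Lipschitz on norm-bounded sets, uniformly in the widths. The map $\gamma\mapsto F\circ\gamma$ is continuous from $H^1([0,1];\Theta_\infty)$ to $H^1([0,1];\mathbb R^{p\times n})$.

*Proof.* The first claim follows by changing one layer at a time. For the second, bounded bilinear maps act continuously on $H^1$ paths, so it suffices to treat $\sigma$.

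For scalar $u\in H^1$, we have $(\sigma\circ u)'=u'\mathbf 1_{u>0}$, and $u'=0$ almost everywhere on $\{u=0\}$. By dominated convergence, $u\mapsto\sigma\circ u$ is continuous on $H^1$, and it does not increase the norm. Dominated convergence along subsequences extends this continuity to $L^2(\Omega_l;H^1)=H^1([0,1];\mathcal H_l)$. ∎

**The corrector.** Let $\mathcal V\subset\mathbb R^n$ be the span of the last-hidden-layer feature vectors of all finite networks of depth $L$. The rows of the output of any finite network lie in $\mathcal V$, and hence so do the rows of $Y$.

Place finitely many networks in parallel and pad them with zero neurons. This gives hidden weights $U$, of some width $k\ge n$, whose last feature matrix $H$ has row space $\mathcal V$. For $\eta>0$ and a matrix $e$ with rows in $\mathcal V$, define
$$\mathsf C(\eta,e)=(\eta U,\ \eta^{1-L}eH^{+}),$$
where $H^+$ is the pseudoinverse. By homogeneity, $F(\mathsf C(\eta,e))=e$. The objects $k,U,H$ depend only on $X$ and $L$. We always place the corrector on spare neurons, so its output adds to that of the other neurons.

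**Lemma 18.** If $m\ge8k$, any two minima of norm at most $R$ are joined by a path of minima of length at most
$$C\big(\|\theta-\theta'\|+m^{-1/2}\big)^{1/L},$$
where $C$ depends only on $X$, $L$ and $R$.

*Proof.* Apply Lemma 16 with $r=k$, and set $\eta^L=\|\theta-\theta'\|+m^{-1/2}$. Let $\gamma$ be the segment from $\theta^\circ$ to $\theta'^\circ$, whose length is at most $C\eta^L$. The error $e=Y-F\circ\gamma$ vanishes at both ends and is $C\eta^L$-Lipschitz.

The path $\gamma(t)+\mathsf C(\eta,e(t))$ consists of minima. Its length is at most $C\eta^L+C\eta^{1-L}\eta^L\le C\eta$. Its starting point $\theta^\circ+\mathsf C(\eta,0)$ differs from $\tilde\theta$ only in the incoming weights of spare neurons. It is therefore joined to $\theta$ by two segments of minima, of total length at most $3\varepsilon+C\eta\le C\eta$. The other end is treated in the same way. ∎

### A.3 Proof of Theorem 5

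The main step turns an approximate infinite-width path into an exact finite-width one.

**Lemma 19.** Suppose $(\theta_m,\theta'_m)$ converges to $(\theta,\theta')$. Let $\gamma\in H^1([0,1];\Theta_\infty)$ join $\theta$ to $\theta'$, and suppose $s=\|F\circ\gamma-Y\|_{H^1}\le1$. Then
$$\limsup_mD_m(\theta_m,\theta_m')\le\operatorname{length}(\gamma)+Cs^{1/L^2},$$
where $C$ does not depend on $\gamma$.

*Proof.* In each hidden layer, fix an orthonormal basis $(f_j)_{j\ge1}$ of $\mathcal H_l$. Give neuron $i$ the weight $\sum_j2^{-j}\langle f_j,J_{m,l}e_i\rangle^2$. These weights sum to at most $1$, so the $k$ lightest neurons have total weight at most $k/m$. Declare them spare. The projector onto their cells tends strongly to $0$. Hence the projector $Q_{m,l}$ onto the remaining cells tends strongly to $I$. Put $Q_{m,0}=I$ and $Q_{m,L}=I$.

Write $\gamma(t)=(W_l(t))_l$. Define a width-$m$ path $\gamma_m$, vanishing on the spare neurons, by
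$$J_m\gamma_m(t)=(Q_{m,l}W_l(t)Q_{m,l-1})_l .$$
For a Hilbert–Schmidt operator $W$, we have $Q_{m,l}WQ_{m,l-1}\to W$ in Hilbert–Schmidt norm. Dominated convergence therefore gives $J_m\gamma_m\to\gamma$ in $H^1$. By Lemma 17, $e_m=Y-F\circ\gamma_m$ satisfies $\|e_m\|_{H^1}\to s$.

Fix $\eta\in(0,1]$ with $\eta^L\ge s$. The path $\gamma_m+\mathsf C(\eta,e_m)$ lies in $\mathcal M_m$ and has length at most $\operatorname{length}(\gamma)+C\eta+o(1)$. Its endpoints are within $C\eta+o(1)$ of $\theta_m$ and $\theta_m'$. Lemma 18 closes both gaps at cost $C\eta^{1/L}+o(1)$. Finally, let $\eta$ decrease to $s^{1/L}$. ∎

**Upper bound.** Apply Lemma 19 with $s=0$ to constant-speed paths in $\mathcal M_\infty$. This gives $\limsup D_m\le D_\infty$.

**Lower bound.** Put $\varepsilon_m=\|J_m\theta_m-\theta\|+m^{-1/2}$. Given a large $m$, choose $m=m_0<m_1<\cdots$ with $\varepsilon_{m_j}\le2^{-j}\varepsilon_m$.

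The cells of $J_{m_j}$ and $J_{m_{j+1}}$ have a finite common refinement. Both embedded networks therefore come from one finite architecture, whose widths are at least $m_j$. By Lemma 18 they are joined in $\mathcal M_\infty$ by a path of length at most $C(2^{-j}\varepsilon_m)^{1/L}$.

These lengths are summable and $\mathcal M_\infty$ is closed. Concatenating the paths gives $D_\infty(J_m\theta_m,\theta)\le C\varepsilon_m^{1/L}\to0$. The same holds for $\theta'$. Embeddings preserve lengths, so
$$D_\infty(\theta,\theta')\le D_m(\theta_m,\theta_m')+o(1).$$
The right side is bounded by Lemma 18.

**The formula.** Write a path from $\theta$ to $\theta'$ as $W_l(t)=\bar W_l(t)+\Delta_l(t)$ with $\Delta_l\in H_0^1$. Its action is $\|\theta-\theta'\|^2+\sum_l\int\|\dot\Delta_l\|^2dt$. Each row $\Delta_l(\omega)$ lies in $H^1_0([0,1];\mathcal H_{l-1})$, which we equip with the norm $\|\dot v\|_{L^2}$.

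On this space, the functional $v\mapsto\langle v(t),h_{l-1,k}(t)\rangle$ is represented by the path $s\mapsto(\min(s,t)-st)h_{l-1,k}(t)$. The Gram kernel of these paths is $K_l$. Hence
$$T_lv=\big(\langle v(t),h_{l-1,k}(t)\rangle\big)_{t,k}$$
defines a partial isometry onto the reproducing kernel Hilbert space of $K_l$.

The path has pre-activations $(z_l)$ exactly when $T_l\Delta_l(\omega)=(z_l-\bar W_lh_{l-1})(\omega)$ for all $l$ and almost all $\omega$. The least-norm solution is obtained by applying $T_l^*$ to the right side. Its squared norm is the integrand in (1). Taking the infimum over $(z_l)$ proves (1). ∎

### A.4 Proofs of Proposition 4 and Corollary 6

*Proof of Proposition 4.* Use the singular value decomposition to write each weight matrix of both networks as $UV^\top$, where $U$ and $V$ have bounded norm and a fixed number of columns. The factors at the input and output converge along a subsequence. In a hidden layer, collect the rows of all adjacent factors into vectors $v_1,\dots,v_m$ of fixed dimension, with $\sum_i\|v_i\|^2\le C$. It suffices to embed these arrays so that they converge in $L^2$. We use $\Omega_l=\mathbb N\sqcup[0,1]$.

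Sort the $v_i$ by decreasing norm, and pass to a subsequence along which each $v_i$ converges. Choose $k_m\to\infty$, with $k_m\le m/2$, so slowly that $(v_i)_{i\le k_m}$ converges in $\ell^2$. Send these neurons to the first $k_m$ atoms.

Give the other neurons intervals that partition $[0,1]$, with lengths $p_i$ proportional to $\|v_i\|^2+1/m$. Then $\max_ip_i\to0$, and the embedded values $v_i/\sqrt{p_i}$ lie in a fixed closed ball.

Let $\chi$ be a continuous surjection from $[0,1]$ onto that ball. Choose $s_i$ with $\chi(s_i)=v_i/\sqrt{p_i}$, and order the intervals by increasing $s_i$. By Helly's theorem, the monotone step functions with values $s_i$ converge pointwise along a subsequence. Composing with $\chi$ gives convergence in $L^2$. The projectors tend strongly to $I$, because $k_m\to\infty$ and the mesh tends to $0$.

Two-layer matrices have rank at most $\max(d,p)$. In a minimum-norm network, the rows of $W_l$ lie in the span of its $n$ input vectors, since otherwise projecting them would lower the norm. Thus $\operatorname{rank}W_l\le n$. The minimum norm is nonincreasing in $m$, so it is bounded. ∎

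*Proof of Corollary 6.* Let $\tau$ be the random permutation of a layer. By (R), the empirical law of the points $(i/m,\tau(i)/m)$ converges almost surely to Lebesgue measure on $[0,1]^2$. The optimal transport map $S_m$ from Lebesgue measure to this law therefore tends to the identity in $L^2$.

The fibers of $S_m$ are $m$ cells of equal area, and they define an embedding $\tilde J_m$. For continuous $g$, the function $g\circ S_m$ is constant on cells and tends to $g$. So the projectors tend strongly to $I$.

The maps $\tilde J_mJ_m^*$ are contractions. On continuous integral kernels they converge to the lift along the first coordinates, and by density they do so on all Hilbert–Schmidt kernels. With the permutation inserted, they converge to the lift along the second coordinates. The relabeled pairs therefore converge, and Theorem 5 applies. ∎

### A.5 Proof of Theorem 7

**Lemma 20.** For every finite network $\theta$ there is a network $\theta^*$ of width $2n$ with $F(\theta^*)=F(\theta)$, with $\|\theta^*\|^2\le2\|\theta\|^2$, and with all layers of equal norm.

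*Proof.* If $F(\theta)=0$, take $\theta^*=0$. Otherwise, treat the layers $l=L-1,\dots,1$ in turn as follows.

Delete the neurons whose incoming row is zero, and fix a small $\tau>0$. Split a neuron with incoming row $b_i$ into $N_i=\lceil\|b_i\|^2/\tau\rceil$ copies, dividing its incoming and outgoing weights by $\sqrt{N_i}$. Norms and outputs are unchanged, and every incoming row now has squared norm at most $\tau$. The total number $N$ of copies satisfies $N\tau\to\|W_l\|^2$ as $\tau\to0$.

While $j>2n$ neurons remain, project the rows of the outgoing matrix $A$ onto the column space of $H_l$. Apply Lemma 15 to the orthogonal complement of that space, with zero costs and $q=j-n$, and delete the freed neuron. The pre-activations of the next layer are unchanged. Since $\Delta\perp A$, the value $\|A\|^2$ grows by a factor of at most $(j-n+1)/(j-n)$. These factors telescope to at most $N/(n+1)$.

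Multiply the remaining incoming rows by $c$ and divide $A$ by $c$, where $c^2=\|W_l\|^2/(2n\tau)$ and $\|W_l\|$ is the norm before the deletions. The incoming norm has not increased. The squared outgoing norm has grown by a factor of at most $\frac{2n}{n+1}\cdot\frac{N\tau}{\|W_l\|^2}$, which is below $2$ for small $\tau$.

Each matrix serves as the outgoing matrix at most once. Finally, equalize the layer norms by positive factors with product $1$. By the AM–GM inequality this does not increase the norm. ∎

Apply Lemma 16 with $r=2n$. Apply Lemma 20 to a minimum-norm network, and place the result $\theta^*$ on the spare neurons, so that $\|\theta^*\|\le\sqrt2R_*$. Choose $l$ with $\|W_l\|^2+\|W_l'\|^2\le2R^2/L$. A superscript $[l]$ means that layer $l$ is set to zero. Consider the path
$$\theta\to\tilde\theta\to\theta^\circ+\theta^{*[L]}\to\theta^{\circ[l]}+\theta^*\to\theta'^{\circ[l]}+\theta^*\to\theta'^\circ+\theta^{*[L]}\to\tilde\theta'\to\theta'.$$

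- The first two segments lie in $\mathcal M_m$ by Appendix A.1. Their lengths are at most $\varepsilon$ and $2\varepsilon+\|\theta^*\|$.
- On the third, the two disjoint subnetworks output $(1-t)Y$ and $tY$. Its length is at most $\|W_l\|+\varepsilon+\|\theta^*\|/\sqrt L$.
- On the fourth, they output $0$ and $Y$. Its length is at most $\|\theta-\theta'\|+2\varepsilon$.
- The last three segments mirror the first three.

The total length is at most
$$\|\theta-\theta'\|+2\sqrt2R_*+\frac{(2+2\sqrt2)R}{\sqrt L}+10\varepsilon,$$
and $10\varepsilon\le85R\sqrt{n/m}$. The bound $30R$ follows from $L\ge2$ and $m\ge16n$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 8

**The primal formula.** On the probability space $[0,1]$, choose a random pair $g$ of law $\nu$ and a uniform variable independent of $g$. Let $P_m$ denote averaging over $m$ equal intervals. The law of $P_mg$ has $m$ equally weighted atoms and is within $o(1)$ of $\nu_m$ in $\mathcal W_2$.

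By Birkhoff's theorem, an optimal coupling of these two laws is a permutation. Apply this permutation to both networks, which leaves $D_m$ unchanged. The step functions with values $(w_i,w_i')$ then converge to $g$ in $L^2$, so the pairs converge in the sense of Definition 3.

An $H^1$ path in $\Theta_\infty$ between the limits is a random path with endpoints $g$. Conversely, the independent uniform variable lets us realize in this way every path law with endpoint law $\nu$. Hence $D_\infty^2=\mathcal A(\nu)$, and Theorem 5 gives the first equality in (3).

**No duality gap.** For $e\in L^2([0,1];\mathbb R^{p\times n})$, let $V(e)$ be the value of (2) with $Y+e(t)$ in place of $Y$. Mixing path laws shows that $V$ is convex. It is nonnegative, and $V(0)<\infty$. We claim that it is lower semicontinuous at $0$.

Suppose $e_j\to0$ in $L^2$ and $V(e_j)<a$. Since $F$ is Lipschitz on bounded sets, the $e_j$ are bounded in $H^1$. They therefore converge weakly to $0$ in $H^1$. By Mazur's lemma, some convex combinations $\bar e_j$ converge strongly to $0$ in $H^1$, and $V(\bar e_j)<a$ by convexity. Lemma 19, applied to the corresponding paths, gives $V(0)=\lim D_m^2\le a$. This proves the claim.

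The Fenchel–Moreau theorem now gives
$$V(0)=\sup_\lambda\inf_e\{V(e)-\langle\lambda,e\rangle_{L^2}\}=\sup_\lambda\Big\{\int_0^1\langle\lambda,Y\rangle dt+\inf_w\mathbb E\,S_\lambda(w)\Big\}.$$
Here $S_\lambda$ is the integral in the definition of $c_\lambda$, and $w$ ranges over random paths of finite action with endpoint law $\nu$.

It remains to show that $\inf_w\mathbb E\,S_\lambda(w)=\int c_\lambda\,d\nu$. The inequality $\ge$ is immediate. For the converse, let $(\beta_j)$ be dense in $H_0^1$, and let $\ell_{u,u'}$ be the segment from $u$ to $u'$. The functions $\min_{j\le N}S_\lambda(\ell_{u,u'}+\beta_j)$ are $\nu$-integrable and are attained by measurable choices of $j$. They decrease to $c_\lambda$, because $S_\lambda$ is continuous on $H^1$. Monotone convergence completes the proof of (3).

**Finite width.** Along any path in $\mathcal M_m$, average the inequalities $S_\lambda(w_i(\cdot))\ge c_\lambda(w_i,w_i')$ over the neurons and use $\frac1m\sum_i\phi(w_i(t))=Y$. This gives the last assertion. ∎

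### B.2 Proof of Proposition 9

(a) A path in $\mathcal M_m$ avoids the open ball of radius $R_*$. Outside that ball, radial projection onto its boundary is $1$-Lipschitz. Hence $D_m\ge R_*\beta$, while $\|\theta-\theta'\|=2R_*\sin(\beta/2)$. For $L=2$ and disjoint supports, we have $\beta=\pi/2$. The arc $\theta\cos s+\theta'\sin s$, $0\le s\le\pi/2$, has output $Y$ and attains the bound.

(b) Take the inputs $(\pm1,0)$, $(\pm\alpha,1)$ and $(0,1)$. Write a neuron as $(a,b_1,b_2)$, and put
$$\rho=\sqrt{1+\alpha^2},\qquad w_\pm=(\rho,1,\pm\alpha),\qquad Y=\tfrac12\big(\phi(w_+)+\phi(w_-)\big).$$
Define
$$h(b)=\big(|b_1|-|b_2|/\alpha\big)_+=\frac{\sigma(b_2+\alpha b_1)+\sigma(b_2-\alpha b_1)-2\sigma(b_2)}\alpha .$$
Both $a\,h(b)$ and $a|b_1|$ are linear combinations of the coordinates of $\phi$. Averaging over the neurons of any minimum therefore gives $\mathbb E\,a\,h(b)=0$ and $\mathbb E\,a|b_1|=\rho$. Hence
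$$\rho=\mathbb E\,a\min(|b_1|,|b_2|/\alpha)\le\frac{\mathbb E\,|a|\,\|b\|}\rho\le\frac{\|\theta\|^2}{2\rho}.$$
So the network with half of its neurons at each of $w_\pm$ has minimum norm. By (R), its joint law with a random relabeling tends to the uniform law $\nu$ on the four pairs. The squared Euclidean distance tends to $2\alpha^2$.

Choose a constant $\lambda$ with $\langle\lambda,\phi(w)\rangle=-a\,h(b)/4$, so that $\langle\lambda,Y\rangle=0$. Consider a path with endpoints in $\{w_+,w_-\}$. Let $\delta$ be the maximum over time of $\max(|a-\rho|,|b_1-1|)$. Then $\int\|\dot w\|^2dt\ge4\delta^2$.

- If $\delta\ge1/2$, then $a\ge-\delta$ and $0\le h\le3\delta$. Thus $S_\lambda\ge3\delta^2\ge3/4$.
- If $\delta<1/2$, then $a\ge1/2$ and $b_1\ge1/2$. Thus
$$S_\lambda\ge\int_0^1\Big(\dot b_2^2+\tfrac18\big(\tfrac12-|b_2|/\alpha\big)_+\Big)dt\ge0 .$$
When the endpoints differ, $b_2$ crosses $[-\alpha/2,\alpha/2]$. The AM–GM inequality then gives
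$$S_\lambda\ge2\int_{-\alpha/2}^{\alpha/2}\sqrt{\tfrac18\big(\tfrac12-|s|/\alpha\big)}\,ds=\frac\alpha3 .$$

So $c_\lambda\ge0$ on equal pairs and $c_\lambda\ge\alpha/3$ on unequal pairs. By Theorem 8, $G^2\to\mathcal A(\nu)/(2\alpha^2)\ge1/(12\alpha)$. ∎

## Appendix C. Proofs in Section 5

### C.1 Proof of Theorem 12

**Lemma 21.** If $\mathbb E\|w\|<\infty$ and $\mathbb E\,\psi(w\cdot x_k)=y_k$ for all $k$, then $w\sim\mu$.

*Proof.* By density and continuity, the labels determine $\mathbb E\,\psi(w\cdot x)$ for all $x$. Fix $x$ and put $Z=w\cdot x$. Let $g$ be the even or the odd part of $\psi-\psi(0)$. Then $\mathbb E\,g(rZ)$ is determined for all $r>0$.

Since $|g(r)|\le C\min(1,|r|)$, the transform $\hat g(s)=\int_0^\infty g(r)r^{-s-1}dr$ is holomorphic on the strip $0<\operatorname{Re}s<1$. By Fourier uniqueness it is not identically zero. By Fubini's theorem, $\int_0^\infty\mathbb E\,g(rZ)\,r^{-s-1}dr$ equals $\hat g(s)\,\mathbb E|Z|^s$ in the even case and $\hat g(s)\,\mathbb E[\operatorname{sgn}(Z)|Z|^s]$ in the odd case.

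The zeros of $\hat g$ are isolated, so $\mathbb E[|Z|^s;\pm Z>0]$ is determined throughout the strip. On the line $\operatorname{Re}s=1/2$, these are Fourier transforms of finite measures in the variable $\log|Z|$, and they determine the law of $Z$. The Cramér–Wold theorem then determines the law of $w$. ∎

**Lemma 22.** Let random paths have bounded action, and let their endpoint laws converge weakly to $\nu$. Then their laws are tight on $C([0,1];\mathbb R^d)$. Along any convergent subsequence, the limit has endpoint law $\nu$, and its action is at most the lower limit of the actions. It satisfies every constraint $\mathbb E\,\psi(w(t)\cdot x_k)=y_k$ that eventually holds along the sequence.

*Proof.* Tightness follows from $\|w(t)-w(s)\|^2\le|t-s|\int\|\dot w\|^2$ and the Arzelà–Ascoli theorem. The action is lower semicontinuous, and the constraints are expectations of bounded continuous functions. ∎

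**Lower bounds.** On a constant-speed path of length $\ell$, the trajectory of a uniformly chosen neuron has action $\ell^2$. Apply Lemma 22 to these trajectories. When $n_j\to\infty$, the limit satisfies all constraints, so $w(t)\sim\mu$ by Lemma 21. This proves (a).

For fixed $n$, the same argument gives $\liminf_mD_{n,m}^2\ge\mathcal A_n(\nu)$. Clearly $\mathcal A_n\le\mathcal A_{n+1}\le\mathcal B$. Applying both lemmas to near-minimizers of $\mathcal A_n$ shows that $\mathcal A_n\uparrow\mathcal B$.

**Projection onto the minima.** Fix $n$. After discarding redundant constraints, we may assume that $1,\phi_1,\dots,\phi_n$ are linearly independent. Identify width-$m$ networks with step functions in $L^2([0,1];\mathbb R^d)$, and put
$$\Phi(u)=\int_0^1\phi(u(\omega))\,d\omega,\qquad\Gamma(u)=D\Phi(u)D\Phi(u)^*=\int_0^1 D\phi(u(\omega))D\phi(u(\omega))^\top d\omega .$$
The derivative $D\Phi$ is bounded and Lipschitz. On step functions, $\Phi$ is smooth and $D\Phi(u)^*$ takes values in step functions.

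The matrix $\Gamma$ depends linearly on the law of $u$, and $\Gamma(\mu)\succ0$. Indeed, if $c^\top\Gamma(\mu)c=0$, the analytic function $\|\nabla(c\cdot\phi)\|^2$ vanishes on a set of positive Lebesgue measure. Then $c\cdot\phi$ is constant, so $c=0$.

Let $u$ be a step function with $\Gamma(u)\succeq\gamma_0I$ for some $\gamma_0>0$, and put $e=\Phi(u)-y$. The map
$$c\mapsto c-\Gamma(u)^{-1}\big(\Phi(u+D\Phi(u)^*c)-y\big)$$
is a $\frac12$-contraction on a ball around $0$ whose radius does not depend on $m$. For small $\|e\|$ it preserves this ball, and its fixed point satisfies $\|c\|\le C\|e\|$. The network $\zeta(u)=u+D\Phi(u)^*c$ is an exact minimum, and $\zeta(u)=u$ when $e=0$.

By the implicit function theorem, $c$ is a $C^1$ function of $u$. Differentiating $\Phi(\zeta)=y$ along a path $u(t)$ gives $\|\dot c\|\le C(\|\dot e\|+\|c\|\,\|\dot u\|)$. Therefore
$$\|\zeta(u)-u\|_{H^1}\le C\|e\|_{H^1}\big(1+\|\dot u\|_{L^2}\big), \tag{4}$$
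with $C$ independent of $m$.

**Existence and the upper bound.** Choose $g$ and $P_m$ as in Appendix B.1. Applying $\zeta$ to both components of $P_mg$ gives the pairs claimed in (b), for all large $m$.

Now take any pairs as in (b). As in Appendix B.1, we may assume that $(\theta_m,\theta'_m)\to g$ in $L^2$. Take a path law of finite action that is admissible for $\mathcal A_n(\nu)$. Mix into it, with weight $\delta>0$, a law of finite action that is admissible for $\mathcal B(\nu)$. Realize the mixture as a path $u$ with endpoints $g$. Then $\Phi(u(t))=y$ and $\Gamma(u(t))\succeq\delta\,\Gamma(\mu)$ for all $t$. Put
$$u_m(t)=P_mu(t)+(1-t)\big(\theta_m-P_mu(0)\big)+t\big(\theta_m'-P_mu(1)\big).$$

We have $u_m\to u$ in $H^1$, and so $\Phi\circ u_m\to y$ in $H^1$. For large $m$, we also have $\Gamma(u_m(t))\succeq\frac\delta2\Gamma(\mu)$ for all $t$. Thus $\zeta(u_m)$ joins $\theta_m$ to $\theta_m'$ in $\mathcal M_{n,m}$. By (4), its action tends to that of $u$. Letting $\delta\to0$ and optimizing over the path law gives $\limsup_mD_{n,m}^2\le\mathcal A_n(\nu)$. ∎

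### C.2 Proof of Corollary 13

We first recall Brenier's uniqueness argument [Bre89]. Consider the functional $\int_0^1(\|\dot w\|^2-2P(t,w))\,dt$ on paths in the closed domain with given endpoints. It is strictly convex, by the Poincaré inequality and $\kappa<\pi^2$. Since $\ddot g_t=-\nabla P(t,g_t)$, each fluid trajectory is the unique minimizer for its endpoints.

The quantity $\mathbb E\int_0^1P(t,w(t))\,dt$ is the same for all laws admissible for $\mathcal B(\nu)$. The flow preserves $\mu$, so the law of $t\mapsto g_t(\xi)$ is admissible. It is therefore the unique minimizer.

By Theorem 12(b), if $m$ grows fast enough with $n$, then $D_{n,m}^2\to\mathcal B(\nu)$ and the joint neuron laws tend to $\nu$. Shortest paths exist, because $\mathcal M_{n,m}$ is a closed subset of a finite-dimensional space. By Lemmas 21 and 22, their trajectory laws are tight, and every limit point is a minimizer for $\mathcal B(\nu)$. Uniqueness gives convergence. ∎

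### C.3 Proof of Theorem 14

The moment bound makes the neuron laws precompact in $\mathcal W_2$. By Lemma 21, their only limit point is $\mu$. By (R), the joint laws converge almost surely to $\mu\otimes\mu$, and uniform integrability gives $\|\theta_m-\theta_m'\|^2\to2\operatorname{Var}\mu$. Theorem 12(a) now yields the first inequality.

The value $G(\mu)$ is invariant under translation, so assume that $\mu$ is centered. Let $w$ be admissible for $\mathcal B(\mu\otimes\mu)$. As a curve of square-integrable random vectors, it stays on the sphere of radius $\sqrt{\operatorname{Var}\mu}$. Its endpoints are independent and centered, hence orthogonal. Its action is therefore at least $(\pi^2/4)\operatorname{Var}\mu$, which gives $G(\mu)\ge\pi/(2\sqrt2)$.

Suppose equality holds. A minimizer exists by Lemmas 21 and 22. It must be the constant-speed great-circle arc
$$w(t)=\cos(\pi t/2)\,w(0)+\sin(\pi t/2)\,w(1).$$
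At $t=1/2$ this says that $(w(0)+w(1))/\sqrt2\sim\mu$. As in Pólya's characterization of the normal law, we iterate: the sum of $2^j$ independent samples, divided by $2^{j/2}$, has law $\mu$ for every $j$. By the central limit theorem, $\mu$ is Gaussian.

Conversely, if $\mu$ is Gaussian, this arc is admissible and attains the bound. ∎
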